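# Prediction Sets Achieve Ideal Human-AI Complementarity up to a Factor Two in Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision support system based on prediction sets shortlists labels and lets a human expert choose among them. The expert never sees the system's confidence, and the system never sees the expert's evidence. We determine how much this loses against an ideal team that pools all the evidence and applies Bayes' rule. For rational experts and conditionally independent features, we construct prediction sets whose error is at most three times that of an ideal team given a random half of the features. This holds for any number of labels, any prior and any feature distributions. The sets are the level sets of a non-conformity score and can be computed by minimum cuts. The fraction one half is optimal: with any larger fraction, the ideal team can be almost always right while every prediction set leaves the expert almost always wrong. For Gaussian evidence whose noise has correlation $\rho$ across the two parties, the optimal fraction is exactly $(1-\rho)/2$. In contrast, sets that ignore the expert, including those of standard conformal predictors, cannot compete with any positive fraction.

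## 1 Introduction

A human expert and a classifier often know different things about the same case. Together they may therefore be more accurate than either is alone, which is known as human-AI complementarity [1, 2]. At best, they would pool their evidence and predict the label with the highest posterior probability. We call this the *ideal team*. It is rarely available, since experts find it hard both to report their evidence numerically and to weigh it against a classifier's confidence.

Prediction sets ask much less of the expert. The system offers a subset of the labels, and the expert picks the one she finds most plausible. Straitouri et al. [3, 4] build these subsets with conformal prediction [5] and show how to tune their coverage. Donahue et al. [6] prove that, under a Mallows model, a shortlist of two can beat both parties. In the work closest to ours, De Toni et al. [7] show that conformal sets can be improved by accounting for the labels the expert confuses. They also prove that the best achievable accuracy with $L$ labels is NP-hard to approximate within $L^{1-\epsilon}$.

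These results compare a prediction set with other prediction sets, or with one party working alone. They leave open whether even the best prediction set comes close to what the two parties jointly know. We answer this question.

**Our contributions.** Suppose that the evidence consists of features that are independent given the label. Let $\varepsilon(a,b)$ be the error of an ideal team that receives each of the system's features with probability $a$ and each of the expert's with probability $b$. Our main result (Theorem 2) is that, for every rational expert, an explicit set-valued predictor $\mathcal S_1$ satisfies

$$\varepsilon(1,1)\;\le\;\operatorname{err}(\mathcal S_1)\;\le\;3\,\varepsilon(\tfrac12,\tfrac12).$$

The predictor is a level set of a non-conformity score that incorporates the expert's behavior, something De Toni et al. [7] ask for, and the guarantee extends to every coverage level.

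We then locate the exact threshold (Theorems 3 and 4). A guarantee $\operatorname{err}\le C\,\varepsilon(a,b)$, with $C$ independent of the task, holds whenever $a+b<1$ and fails for all prediction sets whenever $a+b>1$. For Gaussian evidence with correlated noise, the threshold is a fraction $(1-\rho)/2$ of the precision. We also show that knowledge of the expert is indispensable (Theorem 1). Without it, accuracy can be near zero on tasks where $\mathcal S_1$ has accuracy near one.

**Further related work.** The literature on combining human and machine predictions studies Bayesian pooling under conditional independence [8] and under correlated Gaussian noise [2], which are the two settings we treat. It also gives impossibility results for aggregation rules [9], analyzes experts who misjudge or do not know the system's information [10, 11], and catalogs the ways an expert might use a set [12]. To our knowledge, it does not bound the error under prediction sets by that of a pooled Bayes classifier.

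The literature on delegation and assortment optimization compares a restricted menu with a first-best benchmark. It obtains constant factors for independent options [13] and logarithmic factors in general [14]. Such factors apply to the reward, so they do not imply a small error probability. We instead reduce the resources of the benchmark, following an idea of Bulow and Klemperer [15] in auction theory.

The literature on decentralized detection limits the size of messages and designs the receiver freely [16, 17], whereas our receiver's rule is fixed. Our proofs draw on the Bhattacharyya bound, strong data processing inequalities [18], secret sharing [19] and the detection threshold for a sparse Gaussian mean [20]. The minimum cut formulation and the nesting of its solutions are classical [21, 22].

## 2 Prediction Sets, Rational Experts and Ideal Teams

The label $Y\in\mathcal Y=\{1,\dots,L\}$ has prior $\pi$. The system observes $X$ and the expert observes $H$. Given $Y=y$, the pair $(X,H)$ has density $\mu_y(x,h)$ with respect to a product measure, with marginals $P_y(x)$ and $Q_y(h)$. The two posteriors are

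$$f_y(x)=\Pr(Y=y\mid X=x)\qquad\text{and}\qquad q_y(h)=\Pr(Y=y\mid H=h).$$

The expert forms a possibly random ranking $\succ$ of the labels, which is independent of $(X,Y)$ given $H$. The system offers a possibly random set $\mathcal S(X)\subseteq\mathcal Y$, and the expert predicts its top-ranked element. We write $\operatorname{err}(\mathcal S)$ for the probability that she does not predict $Y$, counting an empty set as an error. Her accuracy is $1-\operatorname{err}(\mathcal S)$.

The ranking must reflect her evidence for that evidence to be of use. We require that she seldom prefer a label to a much more probable one.

**Definition 1.** For $\kappa\ge1$, the expert is *$\kappa$-rational* if, for all $h$ and $y\ne z$,

$$q_y(h)\,\Pr(z\succ y\mid H=h)\le\kappa\,q_z(h).\tag{1}$$

She is *rational* if this holds with $\kappa=1$.

An expert who sorts the labels by $q_y(h)$ is rational, however she breaks ties. So is one who follows a multinomial logit model (MNL) with weights $q_y(h)^\beta$, $\beta\ge1$, since then $\Pr(z\succ y\mid h)=q_z^\beta/(q_y^\beta+q_z^\beta)$. If she applies either rule to beliefs whose odds are wrong by a factor of at most $\kappa$, she is $\kappa$-rational.

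We say that a task has *independent features* if $X=(X_1,\dots,X_n)$, $H=(H_1,\dots,H_{n'})$, and all these components are independent given $Y$. They need not be scalar or identically distributed. Keep each $X_i$ with probability $a$ and each $H_i$ with probability $b$, independently of one another and of the data. Then $\varepsilon(a,b)$ denotes the Bayes error of predicting $Y$ from the kept features and their indices.

## 3 On the Failure of Expert-Agnostic Prediction Sets

De Toni et al. [7] give an example in which conformal prediction yields accuracy $0.49$ and the best set yields $0.6$. We show that the gap can approach one, even for rational experts and highly redundant evidence.

Call a predictor *symmetric* if it depends on $x$ only through $f(x)$, and permuting the entries of $f(x)$ permutes the set, or its distribution, in the same way. The four conformal predictors in [7] (NAIVE, APS, RAPS and SAPS) are symmetric at every threshold. Appendix A contains the proofs of all our results.

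**Theorem 1.** *For all $a,b\in(0,1]$ and $\delta>0$, there are a distribution of $(X,Y)$ and a finite family of rational experts such that, with each expert, the features are independent and $\varepsilon(a,b)\le\delta$, and yet:*

*(i) every set-valued predictor has accuracy at most $\delta$ with some expert in the family;*

*(ii) every symmetric predictor has accuracy at most $\delta$ with every expert in the family.*

In the construction, the label is a long bit string. The system sees all bits with noise, and the expert knows all but a few. A good set fixes those few bits and leaves the rest free. A predictor that does not know which bits they are tends to include, along with the true label, many labels that the expert cannot tell from it. Part (ii) shows that tuning the conformal threshold to the expert does not help.

## 4 On the Power of Expert-Aware Prediction Sets

Let $B=\{z:z\succ Y\}$ be the labels that the expert ranks above the truth. She errs exactly when the set misses $Y$ or meets $B$. For $\tau\ge0$, define

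$$\Psi_\tau(S\mid x)=\tau\Pr(Y\notin S\mid X=x)+\Pr(B\cap S\ne\emptyset\mid X=x).\tag{2}$$

Let $\mathcal S_\tau(x)$ be the largest minimizer of (2), and let $\Psi_\tau^*=\mathbb E\,\Psi_\tau(\mathcal S_\tau(X)\mid X)$. By the union bound, $\operatorname{err}(\mathcal S_1)\le\Psi_1^*$. Our non-conformity score is

$$s(x,y)=\inf\{\tau\ge0:y\in\mathcal S_\tau(x)\}.$$

**A minimum cut algorithm.** When $X$ and $H$ are independent given $Y$, the sets can be estimated from a classifier $\hat f$ and from rankings that the expert produces without assistance. For each label $y$, we record the set $B$ on $m$ independent cases with $Y=y$. No model of her evidence is needed.

> **Algorithm 1.** *Input:* a probability vector $\hat f(x)$, sets $B_{y,i}$ for $y\in\mathcal Y$ and $i\le m$, and $\tau$.
>
> 1. Join a source to each label $z$ by an arc of capacity $\tau\hat f_z(x)$.
> 2. Join each pair $(y,i)$ to a sink by an arc of capacity $\hat f_y(x)/m$.
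> 3. Join $z$ to $(y,i)$ by an arc of infinite capacity whenever $z\in B_{y,i}$.
> 4. Return the labels on the source side of a minimum cut.

**Proposition 1.** *The largest minimizer of (2) exists, and $\mathcal S_\tau(x)=\{y:s(x,y)\le\tau\}$. If $X$ and $H$ are independent given $Y$, then for any fixed classifier $\hat f$, Algorithm 1 with $\tau=1$ has expected error at most*

$$\Psi_1^*+2\sqrt{L/m}+2\,\mathbb E\|\hat f(X)-f(X)\|_1 .$$

**Comparison with the ideal team.** The following is our main result.

**Theorem 2.** *Suppose that the features are independent and the expert is $\kappa$-rational, and let $\varepsilon=\varepsilon(\frac12,\frac12)$. Then $\Psi_\tau^*\le(2+\sqrt{\kappa\tau})\,\varepsilon$ for every $\tau\ge0$. In particular,*

$$\operatorname{err}(\mathcal S_1)\le(2+\sqrt\kappa)\,\varepsilon .$$

*Moreover, for every threshold $\tau$ whose miscoverage $\alpha=\Pr(Y\notin\mathcal S_\tau(X))$ is positive,*

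$$\operatorname{err}(\mathcal S_\tau)\le\alpha+2\varepsilon+\frac{\kappa\,\varepsilon^2}{4\alpha}.$$

The proof splits the features into two halves and sets aside the cases that either half misclassifies. Each label $z$ then has two costs. Excluding it loses the cases in which it is true, and including it loses the cases in which it outranks the true label $y$. The system can pay the smaller cost, which is at most their geometric mean. By rationality, this mean is controlled by the probability that an ideal team with half of the evidence makes the *opposite* mistake, predicting $y$ when $z$ is true. These mistakes are disjoint across pairs $(y,z)$, so no factor of $L$ appears.

For a rational expert, complementarity follows whenever $3\varepsilon(\frac12,\frac12)<\min\{\varepsilon(1,0),\varepsilon(0,1)\}$. On the tasks of Theorem 1 with $a=b=\frac12$, the accuracy rises from at most $\delta$ to at least $1-3\delta$. There is no conflict with the hardness result of [7], since our benchmark is a Bayes error.

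The theorem also allows overlapping evidence. Suppose that both parties observe an arbitrary variable $W$ and that their private features are independent given $(Y,W)$. Applying the bound on $\Psi_\tau^*$ conditionally on $W$ and averaging gives the same conclusions, against an ideal team that keeps all of $W$.

**Dependent features and correlated noise.** Deleting features is only one way to reduce evidence. Write $D$ for relative entropy and $\nu K$ for the output distribution of a channel $K$ with input distribution $\nu$. The channel is *$a$-contracting at $P$* if $D(\nu K\|PK)\le a\,D(\nu\|P)$ for all $\nu$.

**Theorem 3.** *Let the expert be $\kappa$-rational, let $\lambda\in[\frac12,1)$, and let $\varepsilon_V$ be the Bayes error of predicting $Y$ from $V$. Then*

$$\operatorname{err}(\mathcal S_1)\le\Psi_1^*\le\Big(4\kappa+\frac1{1-\lambda}\Big)\varepsilon_V$$

*in each of the following settings.*

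*(i) $X$ and $H$ are independent given $Y$, and $V=(X',H')$ is obtained by passing them through separate channels. The first is $a$-contracting at every $P_y$, the second is $b$-contracting at every $Q_y$, and $a+b\le\lambda$. For independent features, this includes $\varepsilon_V=\varepsilon(a,b)$.*

*(ii) Given $Y=y$, we have $(X,H)\sim\mathcal N((u_y,v_y),\Sigma)$ and $V\sim\mathcal N((u_y,v_y),\Sigma/a)$, with arbitrary means and positive definite $\Sigma$. The noise correlation $\rho=\|\Sigma_{XX}^{-1/2}\Sigma_{XH}\Sigma_{HH}^{-1/2}\|_{\mathrm{op}}$ satisfies $2a/(1-\rho)\le\lambda$.*

Part (i) permits arbitrary dependence within each party's evidence, and part (ii) permits dependence across the parties. Both follow from one entropy criterion, Lemma 2, which assumes no independence.

## 5 On the Optimality of the Factor Two

Once the ideal team receives more evidence than Theorem 3 allows, every guarantee fails, even for a system with unlimited computation and full knowledge of the expert.

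**Theorem 4.** *Let $\kappa\ge1$ and $\delta>0$. In each of the following settings there is a task on which the ideal team has error at most $\delta$, while every set-valued predictor has accuracy at most $\delta$ with every $\kappa$-rational expert.*

*(i) The prior is uniform, the features are independent, and the ideal team's error is $\varepsilon(a,b)$, for any given $a,b\le1$ with $a+b>1$.*

*(ii) The evidence is Gaussian as in Theorem 3(ii), and the ideal team's error is $\varepsilon_V$, for any given $\rho\in[0,1)$ and $a\le1$ with $2a/(1-\rho)>1$.*

Both constructions arrange the labels in ordered groups. The system's evidence falls just short of revealing the group. The expert's evidence reveals the group but spreads her belief so thinly within it that individual labels of later groups are more probable than the truth. She can succeed only if the true group is the last one competing for her choice, and the system has to guess which group that is.

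## 6 Discussion and Limitations

**Expert model.** We assume that the ranking does not depend on the set, which excludes anchoring and decoy effects. An expert who also draws correct Bayesian inferences from the set does at least as well as one who sorts by $q$. Our upper bounds therefore extend to her, although our lower bounds need not. The confusion-matrix MNL model of [7] includes the experts of Theorem 1, but it need not satisfy (1) in general.

**Benchmark.** The guarantees are informative when the pooled evidence is redundant. They say little when a single feature is essential. Our lower bounds use very large label sets, and better fractions may be possible for small $L$.

**Constants.** The thresholds on the evidence are exact, but we do not determine the best constant in front of the error. For rational experts in Theorem 2, it lies between $2$ and $3$. To see the lower bound, take the task of Theorem 4(i) with $(a,b)=(\frac12,1)$ and merge the expert's features into one. Then $\varepsilon(\frac12,\frac12)\le(1+\delta)/2$, while every predictor has error at least $1-\delta$. On the critical line $a+b=1$ itself, we treat only the midpoint.

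**Evaluation.** Our results are theoretical. Algorithm 1 needs the labels that an expert ranks above the truth, which is more than a confusion matrix records. Its value with real experts remains to be measured.

## 7 Conclusions

A rational expert who simply picks her favorite label from a well-chosen set errs at most three times as often as an ideal Bayesian team with half of the evidence, provided the features are independent. No larger fraction can be guaranteed. Attaining the guarantee requires sets that depend on the expert's confusions, and such sets can be computed efficiently and used within conformal prediction.

## References

[1] G. Bansal et al. Does the whole exceed its parts? The effect of AI explanations on complementary team performance. *CHI*, 2021.

[2] M. Steyvers, H. Tejeda, G. Kerrigan, P. Smyth. Bayesian modeling of human–AI complementarity. *PNAS*, 2022.

[3] E. Straitouri, L. Wang, N. Okati, M. Gomez-Rodriguez. Improving expert predictions with conformal prediction. *ICML*, 2023.

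[4] E. Straitouri, M. Gomez-Rodriguez. Designing decision support systems using counterfactual prediction sets. *ICML*, 2024.

[5] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[6] K. Donahue, S. Gollapudi, K. Kollias. When are two lists better than one? Benefits and harms in joint decision-making. *AAAI*, 2024.

[7] G. De Toni, N. Okati, S. Thejaswi, E. Straitouri, M. Gomez-Rodriguez. Towards human-AI complementarity with prediction sets. *NeurIPS*, 2024. arXiv:2405.17544.

[8] G. Kerrigan, P. Smyth, M. Steyvers. Combining human predictions with model probabilities via confusion matrices and calibration. *NeurIPS*, 2021.

[9] K. Peng, N. Garg, J. Kleinberg. A no free lunch theorem for human-AI collaboration. arXiv:2411.15230, 2024.

[10] S. Amin et al. A Bayesian framework for human-AI collaboration: Complementarity and correlation neglect. arXiv:2602.14331, 2026.

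[11] R. Alonso, T. Gan, J. Hu. Robust advice from artificial intelligence. arXiv:2612.19770, 2026.

[12] J. Hullman, Y. Wu, D. Xie, Z. Guo, A. Gelman. Conformal prediction and human decision making. arXiv:2503.11709, 2025.

[13] J. Kleinberg, R. Kleinberg. Delegated search approximates efficient search. *EC*, 2018.

[14] G. Berbeglia, G. Joret. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica*, 2020.

[15] J. Bulow, P. Klemperer. Auctions versus negotiations. *American Economic Review*, 1996.

[16] J. Tsitsiklis. Decentralized detection. *Advances in Statistical Signal Processing*, 1993.

[17] A. Pensia, V. Jog, P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765, 2022.

[18] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.

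[19] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

[20] Y. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.

[21] J. Rhys. A selection problem of shared fixed costs and network flows. *Management Science*, 1970.

[22] D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

[23] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[24] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 1965.

## A Proofs

Logarithms are natural unless a base is given. In the lower bounds, we condition on the internal randomness of the predictor where needed.

### A.1 Proof of Theorem 1

Let $Y$ be uniform on $\{0,1\}^d$. The system's features are $n$ copies of $Y$ in which every bit is flipped independently with probability $1/3$. There is one expert for each set $U$ of $r$ coordinates. Each of her $n$ features equals the restriction of $Y$ to the coordinates outside $U$. She sorts the labels by posterior and breaks ties uniformly at random. We will choose $r$, then $n$, then $d$.

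The ideal team reads the bits outside $U$ from any kept expert feature. It decodes each bit in $U$ by majority over the kept copies. For fixed $r$, its error tends to zero as $n\to\infty$, at a rate that does not depend on $d$.

The accuracy of a predictor $\mathcal S$ with expert $U$ is

$$\mathbb E\left[\frac{\mathbb 1\{Y\in\mathcal S(X)\}}{|\{z\in\mathcal S(X):z=Y\text{ outside }U\}|}\right],$$

where $0/0=0$. Let $A$ be its average over $U$. Draw coordinates $i_1,\dots,i_r$ independently and uniformly. Let $Y_0=Y$, let $Y_t$ be $Y_{t-1}$ with bit $i_t$ flipped, and put $\chi_t=\mathbb 1\{Y_t\in\mathcal S(X)\}$.

The coordinates are distinct with probability at least $1-r^2/d$. In that case they form a uniformly random $U$, and $Y_0,\dots,Y_r$ are distinct labels that agree outside $U$. Hence

$$A\le\mathbb E\,\frac{\chi_0}{\chi_0+\dots+\chi_r}+\frac{r^2}{d}.$$

The density of $(X,Y_1)$ relative to $(X,Y_0)$ at $(x,y)$ is $\frac1d\sum_iP_{y\oplus e_i}(x)/P_y(x)$, where $y\oplus e_i$ is $y$ with bit $i$ flipped. Under the law of $(X,Y_0)$, this is an average of $d$ independent variables with mean one and values in $[0,2^n]$. Its variance is at most $2^n/d$, so the two laws are within total variation distance $\eta=\sqrt{2^n/d}$.

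Since $(X,Y_t)$ is a time-homogeneous Markov chain, its trajectories starting at times $0$ and $t$ are within distance $t\eta$. For each $t\in\{0,\dots,r\}$, it follows that

$$\mathbb E\,\frac{\chi_0}{\chi_0+\dots+\chi_r}\le\mathbb E\,\frac{\chi_0}{\chi_0+\dots+\chi_{r-t}}\le\mathbb E\,\frac{\chi_t}{\chi_t+\dots+\chi_r}+r\eta .$$

For any binary sequence, $\sum_t\chi_t/(\chi_t+\dots+\chi_r)$ is a harmonic sum with at most $r+1$ terms. Averaging over $t$ gives

$$A\le\frac{1+\log(r+1)}{r+1}+r\sqrt{\frac{2^n}d}+\frac{r^2}d .$$

Choose $r$ so that the first term is at most $\delta/2$, then $n$ so that $\varepsilon(a,b)\le\delta$, then $d$ so that $A\le\delta$. This proves (i).

Permuting the coordinates preserves the law of $(X,Y)$, permutes the entries of $f(X)$ accordingly, and can take any expert to any other. A symmetric predictor therefore has accuracy $A$ with every expert, which proves (ii). ∎

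### A.2 Proof of Proposition 1

Fix $x$. The function $\Psi_\tau$ is the sum of a modular function and a coverage function, so it is submodular. Let $\tau\le\tau'$, and let $S$ and $S'$ minimize $\Psi_\tau$ and $\Psi_{\tau'}$, respectively. Then

$$\Psi_{\tau'}(S\cup S')-\Psi_{\tau'}(S')\le\Psi_\tau(S\cup S')-\Psi_\tau(S')\le\Psi_\tau(S)-\Psi_\tau(S\cap S')\le0 .$$

Thus $S\cup S'$ minimizes $\Psi_{\tau'}$. This shows that largest minimizers exist and increase with $\tau$. For all $\tau'$ slightly above $\tau$, the set $\mathcal S_{\tau'}(x)$ is the same. By continuity it minimizes $\Psi_\tau$, so it equals $\mathcal S_\tau(x)$. Hence $\mathcal S_\tau(x)=\{y:s(x,y)\le\tau\}$.

Under conditional independence, $\Psi_1(S\mid x)=\sum_yf_y(x)\psi_y(S)$, where

$$\psi_y(S)=\mathbb 1\{y\notin S\}+\Pr(B\cap S\ne\emptyset\mid Y=y)\in[0,2].$$

Let $\hat\psi_y$ replace this probability by its empirical frequency. The cheapest cut whose source side contains exactly the labels in $S$ has value $\hat\Psi(S\mid x)=\sum_y\hat f_y(x)\hat\psi_y(S)$. So Algorithm 1 minimizes $\hat\Psi$.

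Let $\eta_y=\max_S|\hat\psi_y(S)-\psi_y(S)|$. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb E\eta_y\le\sqrt{\log(2^{L+1})/(2m)}\le\sqrt{L/m}$. Since $|\psi_y-1|\le1$ and both $f(x)$ and $\hat f(x)$ sum to one,

$$\max_S|\hat\Psi(S\mid x)-\Psi_1(S\mid x)|\le\sum_y\hat f_y(x)\eta_y+\|\hat f(x)-f(x)\|_1 .$$

A minimizer of $\hat\Psi$ is suboptimal for $\Psi_1$ by at most twice this amount. Taking expectations completes the proof. ∎

### A.3 Proof of Theorem 2

Both upper bounds rest on the following lemma, which assumes no independence. Write $\mu_y(x\mid h)$ for the conditional density of $X$ given $H=h$ and $Y=y$, and define the hybrid probability density

$$R_{yz}(x,h)=Q_z(h)\,\mu_y(x\mid h).$$

**Lemma 1.** *Let the expert be $\kappa$-rational. For each $y$, let $G_y$ be a measurable set of pairs $(x,h)$, and put $c_{yz}(x)=\int\mathbb 1_{G_y}(x,h)R_{yz}(x,h)\,dh$. Then*

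$$\Psi_\tau^*\le\Pr\big((X,H)\notin G_Y\big)+\sum_z\pi_z\sum_{y\ne z}\int\min\{\tau P_z(x),\,\kappa c_{yz}(x)\}\,dx .$$

*Proof.* By Bayes' rule, (1) says that $\pi_yQ_y(h)\Pr(z\succ y\mid h)\le\kappa\pi_zQ_z(h)$. The event $\{Y=y,\ (X,H)\in G_y,\ z\succ y\}$ therefore has density in $x$ equal to

$$\int\mathbb 1_{G_y}(x,h)\,\mu_y(x\mid h)\,\pi_yQ_y(h)\Pr(z\succ y\mid h)\,dh\le\kappa\pi_zc_{yz}(x).$$

Consider the predictor

$$\mathcal T(x)=\Big\{z:\kappa\sum_{y\ne z}c_{yz}(x)\le\tau P_z(x)\Big\}.$$

Its miscoverage is $\sum_z\pi_z\int\mathbb 1\{z\notin\mathcal T(x)\}P_z(x)\,dx$. A union bound over $z$ gives

$$\Pr(B\cap\mathcal T(X)\ne\emptyset)\le\Pr\big((X,H)\notin G_Y\big)+\sum_z\pi_z\int\mathbb 1\{z\in\mathcal T(x)\}\,\kappa\sum_{y\ne z}c_{yz}(x)\,dx .$$

Adding $\tau$ times the miscoverage and using the optimality of $\mathcal S_\tau$, we obtain

$$\Psi_\tau^*\le\Pr\big((X,H)\notin G_Y\big)+\sum_z\pi_z\int\min\Big\{\tau P_z(x),\,\kappa\sum_{y\ne z}c_{yz}(x)\Big\}dx .$$

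The lemma follows because $\min\{u,\sum_iv_i\}\le\sum_i\min\{u,v_i\}$ for nonnegative numbers. ∎

To prove the theorem, fix a partition of the features into two views $(X^1,H^1)$ and $(X^2,H^2)$. Let $P_y^i$ and $Q_y^i$ be the class-conditional densities in view $i$. Let $\phi_i$ be a Bayes classifier for that view, with error $\varepsilon_i$. Define

$$w^i_{yz}(x^i)=\int\mathbb 1\{\phi_i(x^i,h^i)=y\}\,Q^i_z(h^i)\,dh^i,\qquad e^i_{yz}=\int P_z^i(x^i)\,w_{yz}^i(x^i)\,dx^i .$$

By conditional independence, $e^i_{yz}=\Pr(\phi_i=y\mid Y=z)$. Hence $\sum_z\pi_z\sum_{y\ne z}e^i_{yz}=\varepsilon_i$.

Take $G_y=\{\phi_1=\phi_2=y\}$. Then $\Pr((X,H)\notin G_Y)\le\varepsilon_1+\varepsilon_2$, and

$$c_{yz}(x)=\prod_{i=1}^2P_y^i(x^i)\,w^i_{yz}(x^i).$$

We bound the minimum by the geometric mean and apply the Cauchy–Schwarz inequality in each view, using $\int P^i_y=1$:

$$\int\min\{\tau P_z,\kappa c_{yz}\}\le\sqrt{\kappa\tau}\prod_{i=1}^2\int\sqrt{P_y^i}\,\sqrt{P_z^i\,w^i_{yz}}\le\sqrt{\kappa\tau}\,\sqrt{e^1_{yz}e^2_{yz}}\le\sqrt{\kappa\tau}\,\frac{e^1_{yz}+e^2_{yz}}2 .$$

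Lemma 1 now gives $\Psi_\tau^*\le(2+\sqrt{\kappa\tau})(\varepsilon_1+\varepsilon_2)/2$. The left side does not depend on the partition. If each feature is assigned to a view by a fair coin, then $\mathbb E\varepsilon_1=\mathbb E\varepsilon_2=\varepsilon$. Thus $\Psi_\tau^*\le(2+\sqrt{\kappa\tau})\varepsilon$.

Finally, if $\mathcal S_\tau$ has miscoverage $\alpha>0$, then

$$\Pr(B\cap\mathcal S_\tau(X)\ne\emptyset)=\Psi_\tau^*-\tau\alpha\le2\varepsilon+\sqrt{\kappa\tau}\,\varepsilon-\tau\alpha\le2\varepsilon+\frac{\kappa\varepsilon^2}{4\alpha},$$

where the last step maximizes a quadratic in $\sqrt\tau$. Adding $\alpha$ bounds the error. ∎

### A.4 Proof of Theorem 3

**Lemma 2.** *Let the expert be $\kappa$-rational, let $V$ be obtained from $(X,H)$ through a channel $K$, and let $\lambda\in[\frac12,1)$. Suppose that, for all $y\ne z$ and all distributions $\nu$ of $(X,H)$,*

$$D(\nu K\|\mu_zK)\le\lambda\max\{D(\nu_X\|P_z),\,D(\nu\|R_{yz})\}.\tag{3}$$

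*Then $\Psi_1^*\le\big(4\kappa+\frac1{1-\lambda}\big)\varepsilon_V$.*

*Proof.* Let $\phi$ be a Bayes classifier from $V$, and let $e_{yz}=\Pr(\phi(V)=y\mid Y=z)$. We apply Lemma 1 with

$$G_y=\{(x,h):\Pr(\phi(V)=y\mid X=x,H=h)\ge\lambda\}.$$

Markov's inequality gives $\Pr((X,H)\notin G_Y)\le\varepsilon_V/(1-\lambda)$.

Fix $y\ne z$ and put $\omega=\int\min\{P_z,c_{yz}\}$. We claim that $\omega\le4e_{yz}$. Assume $\omega>0$ and define

$$\nu(x,h)=\frac1\omega\cdot\frac{\min\{P_z(x),c_{yz}(x)\}}{c_{yz}(x)}\,\mathbb 1_{G_y}(x,h)\,R_{yz}(x,h),$$

with $\nu=0$ where $c_{yz}=0$. This is a probability density supported on $G_y$. It satisfies $\nu_X\le P_z/\omega$ and $\nu\le R_{yz}/\omega$. By (3),

$$D(\nu K\|\mu_zK)\le\lambda\log(1/\omega).$$

The event $\{\phi=y\}$ has probability at least $\lambda$ under $\nu K$, and probability $e_{yz}$ under $\mu_zK$. By data processing, and because binary entropy is at most $\log2$,

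$$D(\nu K\|\mu_zK)\ge\lambda\log(1/e_{yz})-\log2 .$$

Together, these bounds give $\omega\le2^{1/\lambda}e_{yz}\le4e_{yz}$, as claimed.

Since $\int\min\{P_z,\kappa c_{yz}\}\le\kappa\omega$ and $\sum_z\pi_z\sum_{y\ne z}e_{yz}=\varepsilon_V$, the lemma follows. ∎

It remains to verify (3) in the two settings.

**Setting (i).** Let $K_1$ and $K_2$ be the two channels. Here $\mu_zK=P_zK_1\otimes Q_zK_2$ and $R_{yz}=P_y\otimes Q_z$. Draw $(X,H)$ from $\nu$. Since $X'$ is generated from $X$ alone, the law of $H'$ given $X'$ is $\mathbb E[\nu_{H|X}K_2\mid X']$. The chain rule and the convexity of relative entropy give

$$\begin{aligned}D(\nu K\|\mu_zK)&\le D(\nu_XK_1\|P_zK_1)+\mathbb E\,D(\nu_{H|X}K_2\|Q_zK_2)\\&\le a\,D(\nu_X\|P_z)+b\,\mathbb E\,D(\nu_{H|X}\|Q_z)\\&\le a\,D(\nu_X\|P_z)+b\,D(\nu\|R_{yz}).\end{aligned}$$

This implies (3).

For the claim about $\varepsilon(a,b)$, let $P=\bigotimes_iP^{(i)}$ be a product distribution and $I$ a set of coordinates. The chain rule and convexity give

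$$D(\nu_I\|P_I)\le\sum_{i\in I}\mathbb E\,D(\nu_{X_i|X_1,\dots,X_{i-1}}\|P^{(i)}).$$

If $I$ contains each coordinate with probability $a$, the right side averages to $a\,D(\nu\|P)$. So keeping each feature with probability $a$ is $a$-contracting at $P$.

**Setting (ii).** We use the entropy decay of the Ornstein–Uhlenbeck semigroup [23, Chapter 5]. It states that if $Z\sim\nu$ and $N\sim\mathcal N(0,I)$ are independent, then the law of $\sqrt a\,Z+\sqrt{1-a}\,N$ has relative entropy at most $a\,D(\nu\|\mathcal N(0,I))$ with respect to $\mathcal N(0,I)$. Let $K$ add independent $\mathcal N(0,(1/a-1)\Sigma)$ noise, which produces $V$. After an affine change of variables, the cited result reads

$$D(\nu K\|\mu_zK)\le a\,D(\nu\|\mu_z).\tag{4}$$

Transforming $X$ and $H$ separately, we may assume that $\Sigma_{XX}$ and $\Sigma_{HH}$ are identity matrices. Then $\Sigma\succeq(1-\rho)I$.

Let $M$ be the maximum in (3). We may assume that it is finite, so $\nu$ has finite second moments. Write its mean as $\bar\nu=(u_z+\xi,v_z+\zeta)$, and let $D_0=D(\nu\|\mathcal N(\bar\nu,\Sigma))\ge0$. For every vector $t$,

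$$D(\nu\|\mathcal N(t,\Sigma))=D_0+\tfrac12(\bar\nu-t)^\top\Sigma^{-1}(\bar\nu-t).\tag{5}$$

The distribution $R_{yz}$ is Gaussian with covariance $\Sigma$, and its $H$-component has mean $v_z$. The quadratic form in (5) is at least the squared norm of the $H$-component of its argument. Hence $D_0+\frac12\|\zeta\|^2\le M$. The analogue of (5) for $\nu_X$ gives $\frac12\|\xi\|^2\le M$. Therefore

$$D(\nu\|\mu_z)\le D_0+\frac{\|\xi\|^2+\|\zeta\|^2}{2(1-\rho)}\le\frac{2M}{1-\rho}.$$

Together with (4), this proves (3). ∎

### A.5 Proof of Theorem 4

In both constructions, the labels form $g=\lceil4/\delta\rceil$ groups of equal total probability. Let $J$ denote the group of $Y$. We may assume $\delta<1$.

**Setting (i).** Choose $n$ with $e^{-(a+b-1)^2n}\le\delta/2$, and put $\gamma=\delta/(4n)$. Choose powers of two $2n<r_g<r_{g-1}<\dots<r_1$, in this order, such that

$$\frac{r_{j+1}^{\,n+1}\,(g/\gamma)^n}{r_j}\le\frac\delta{4\kappa}\qquad\text{for all }j<g.\tag{6}$$

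Let $\ell_j=(n+1)\log_2(r_1/r_j)$, so that $0=\ell_1<\dots<\ell_g$.

A label is a triple $(j,w,c)$, where $j$ is a group, $w$ is a polynomial of degree at most $n$ over the field $\mathbb F_{r_j}$, and $c\in\{0,1\}^{\ell_j}$. Every group has $r_1^{n+1}$ labels, and the prior is uniform. Fix $2n$ distinct points in each field, and write $w(1),\dots,w(2n)$ for the values of $w$ at those points. Given the label $(j,w,c)$, draw the following features independently:

- For $i=1,\dots,n$, the feature $X_i\in\prod_k\mathbb F_{r_k}$ has $j$-th coordinate $w(i)$. Its other coordinates are independent and uniform.
- The feature $H_0\in\{0,1\}^{\ell_g}$ is $c$ followed by uniform bits.
- For $i=1,\dots,n$, the feature $H_i$ is $(j,c,w(n+i))$ with probability $1-\gamma$. Otherwise it is $(k,c',t)$, where $k$ is uniform on $\{1,\dots,j\}$, $c'$ is the prefix of $c$ of length $\ell_k$, and $t$ is uniform on $\mathbb F_{r_k}$.

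Let $E$ be the event that $H_i=(j,c,w(n+i))$ for all $i\ge1$. It has probability at least $1-\delta/4$.

*The ideal team succeeds.* By Hoeffding's inequality, with probability at least $1-\delta/2$ it keeps more than $n$ of the features $X_1,\dots,X_n,H_1,\dots,H_n$. One of these is then an $H_i$, which on $E$ reveals $j$ and $c$. The kept features also give at least $n+1$ values of $w$, which determine it. Thus $\varepsilon(a,b)\le\delta$.

*Every predictor fails.* The values $w(1),\dots,w(n)$ and the string $c$ are independent and uniform given $J$. Hence $(X,H_0)$ is independent of $J$.

Call a label *compatible* if its string is a prefix of $H_0$. The true label is always compatible. Let $k^*$ be the largest group index of a compatible label in $\mathcal S(X)$, or $0$ if there is none. It is a function of $(X,H_0)$, so $\Pr(k^*=J)\le1/g\le\delta/4$.

If $k^*<J$, the set misses $Y$. Suppose that $k^*>J=j$ and that $E$ holds. Let $z$ be the first compatible label of group $k^*$ in $\mathcal S(X)$, in some fixed order. Its string extends $c$, so

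$$Q_z(H)\ge2^{\ell_{k^*}-\ell_g}\Big(\frac\gamma{g\,r_j}\Big)^n,\qquad Q_Y(H)\le2^{\ell_j-\ell_g}.$$

Since the prior is uniform and $2^{\ell_j-\ell_{k^*}}=(r_{k^*}/r_j)^{n+1}$, inequality (6) gives $q_Y(H)/q_z(H)\le\delta/(4\kappa)$. By (1), the expert ranks $Y$ above $z$ with conditional probability at most $\delta/4$. Her accuracy is therefore at most

$$\Pr(k^*=J)+\Pr(E^c)+\delta/4\le\delta .$$

**Setting (ii).** Choose $c\in(0,1)$ with $c':=2ac/(1-\rho)>1$. Group $j$ has $N_j$ labels, each with prior $1/(gN_j)$. Put $\theta_j=\sqrt{2c\log N_j}$. For a label $y$ in group $j$, the system sees $X\in\mathbb R^{\mathcal Y}$ and the expert sees $H=(H',H'')\in\mathbb R^{\mathcal Y}\times\mathbb R^g$, where

$$X=\theta_je_y+\xi,\qquad H'=\theta_je_y+\zeta,\qquad H''=Me_j+\zeta''.$$

Here $e_y$ and $e_j$ are standard basis vectors, and all noise coordinates are standard normal. Each pair $(\xi_z,\zeta_z)$ is jointly Gaussian with correlation $-\rho$, and there is no other dependence. The noise correlation is thus $\rho$. Choose $M$ so large that the ideal team, whose noise covariance is scaled by $1/a$, recovers $J$ from its version of $H''$ with error at most $\delta/2$.

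We claim that the following hold given $J=j$, once $N_j$ is large enough in terms of $N_{j+1},\dots,N_g$:

1. If told the group, the ideal team finds $Y$ with error at most $\delta/2$.
2. The law of $X$ is within total variation distance $\delta/4$ of $\mathcal N(0,I)$.
3. With probability at least $1-\delta/4$, we have $\kappa\,q_Y(H)\le(\delta/4)\,q_z(H)$ for every label $z$ in a later group.

For the first claim, the team adds its versions of $X_z$ and $H'_z$ for each $z$ in the group. After normalization, these sums are independent Gaussians with unit variance. Their mean is $\sqrt{2c'\log N_j}$ for $z=Y$ and zero otherwise. The largest wrong sum is at most $\sqrt{2\log N_j}$ with probability tending to one, and $c'>1$.

For the second claim, the likelihood ratio against $\mathcal N(0,I)$ is the average $\Lambda$ of the $N_j$ variables $\exp(\theta_jX_z-\theta_j^2/2)$, with $z$ in group $j$. Under $\mathcal N(0,I)$ they are independent, with mean one and $p$-th moment $N_j^{cp(p-1)}$. The von Bahr–Esseen inequality [24] states that $\mathbb E|\sum_iZ_i|^p\le2\sum_i\mathbb E|Z_i|^p$ for independent centered $Z_i$ and $p\in[1,2]$. Taking $p\in(1,2]$ with $cp<1$ gives

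$$\mathbb E|\Lambda-1|^p\le2N_j^{1-p}\big(1+N_j^{cp(p-1)}\big)\longrightarrow0 .$$

For the third claim, up to a term common to all labels, the log posterior of a label $z$ in group $k$ is

$$-\log N_k+\theta_kH'_z-\theta_k^2/2+MH''_k .$$

For $z=Y$, this equals $-(1-c)\log N_j+\theta_j\zeta_Y+MH''_j$, which tends to $-\infty$ in probability. For the finitely many labels in later groups, its joint law does not depend on $N_j$. This proves the third claim.

None of the three claims depends on $N_1,\dots,N_{j-1}$, so we can choose $N_g,N_{g-1},\dots,N_1$ in this order. By the first claim and the choice of $M$, we have $\varepsilon_V\le\delta$.

Let $k^*$ be the largest group index in $\mathcal S(X)$, or $0$ if the set is empty. By the second claim, $\Pr(k^*=J)\le1/g+\delta/4\le\delta/2$. If $k^*<J$, the set misses $Y$. If $k^*>J$, the expert succeeds only if she ranks $Y$ above the first label of group $k^*$ in the set. By the third claim and (1), this case contributes at most $\delta/4+\delta/4$. Her accuracy is therefore at most $\delta$. ∎
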